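# Dimension–Rate Trade-off of Preference Learning Using Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of outputs of a preference model limits the guarantee that a convex training loss can give. Consider a decision, such as a best response or a ranking, that depends on which side wins each pairwise comparison on average. Let $r$ be the least number of rounds in which $d$ noiseless comparisons determine this decision. We prove that, over all normalized convex losses with $d$ outputs and all decoders, the largest excess loss that can be charged to every wrong decision at margin $\gamma$ is of order $\gamma^r$. Under a margin condition with exponent $\alpha$, the best bound on the probability of a wrong decision in terms of the excess loss $\varepsilon$ is therefore of order $\varepsilon^{\alpha/(\alpha+r)}$. For $K$ responses and fixed $r$, this rate takes $\Theta(K^{1+1/(2^r-1)})$ outputs for the best response, and $K^{1+1/r}$ outputs, up to logarithms, for the ranking. The lower bounds require neither smoothness nor curvature of the loss.

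## 1 Introduction

Preference learning usually proceeds in two steps. A model with $d$ real outputs is trained on pairwise comparisons under a loss that is convex in those outputs. A decoder then turns the outputs into a decision. With $K$ candidate responses, a centered reward model has $K-1$ outputs, and a full pairwise preference model has $\binom K2$. Guarantees for either model rest on a *transfer bound*, which converts excess training loss into decision error.

One line of theory asks how large $d$ must be for consistency. Common score-based ranking losses fail even for acyclic preferences (Duchi et al., 2010, 2013), and unrestricted preferences require order $K^2$ outputs (Ramaswamy and Agarwal, 2016). Low-noise assumptions can reduce the dimension considerably (Agarwal and Agarwal, 2015; Nueve et al., 2024). These results do not say how good the transfer bound can be after the reduction.

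A second line studies the transfer bound itself. Consistent polyhedral losses give linear bounds, and smooth, strongly convex losses give at best square-root bounds (Frongillo and Waggoner, 2021). Margin conditions improve the exponent in classification (Bartlett et al., 2006) and in reward modeling (Luo et al., 2025). The known obstructions come from the curvature of the loss, so a different loss can avoid them. This leaves open whether low dimension by itself forces a slower rate, and what the best rate is at each dimension.

We answer both questions for every task that is determined by the directions of the pairwise preferences. Our contributions are the following.

- **Exact Exponent at Every Dimension.** The best calibration gap of a convex loss with $d$ outputs is of order $\gamma^r$, where $r$ is the round complexity of the task with $d$ comparisons. This determines the optimal transfer bound under a margin condition.

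- **Lower Bounds from Convexity Alone.** We extract a parallel comparison algorithm from an arbitrary convex loss. The resulting lower bounds allow any decoder, and their exponents can be arbitrarily large.

- **Best Response and Ranking.** We compute the trade-off for both tasks. For the best response, only the winner needs a margin, and the other responses may have ties and cycles.

Section 2 sets up the problem and states the transfer theorem. Section 3 derives it from bounds on the calibration gap, and Section 4 treats the two applications. Sections 5 and 6 discuss related work and conclude. All proofs are in the Appendix.

## 2 Pairwise Feedback, Margin Condition and Optimal Bound

There are $m$ possible comparisons. For $K$ responses these are the $m=\binom K2$ pairs, each with a fixed orientation. A *preference vector* is a point $x\in[-1,1]^m$. An observation $y=(j,\sigma)$ consists of a uniformly chosen comparison $j$ and an outcome $\sigma\in\{\pm1\}$ with mean $x_j$:
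$$
p_x(j,\sigma)=\frac{1+\sigma x_j}{2m}.
$$
For responses $a,b$ we write $x_{ab}=-x_{ba}=2\,\mathbb P(a\text{ beats }b)-1$. No parametric comparison model is assumed.

A *task* consists of a nonempty set $\Sigma\subseteq\{\pm1\}^m$ and, for each $s\in\Sigma$, a nonempty finite set $f(s)$ of correct decisions. We assume that no decision is correct for all $s\in\Sigma$. A vector $x$ is *admissible* if it has no zero coordinate and $\operatorname{sign}x\in\Sigma$. Its correct decisions are $f(\operatorname{sign}x)$, and its *margin* is $\mu(x)=\min_j|x_j|$.

**Example 2.1 (Ranking).** Let $\Sigma$ be the set of transitive tournaments, and let $f(s)$ contain only the order defined by $s$. Admissibility is then strict stochastic transitivity, and $\mu$ is, up to a factor of two, the noise parameter of Korba et al. (2017).

**Example 2.2 (Top response).** With the same $\Sigma$, let $f(s)$ contain only the top element of $s$. Section 4.1 removes transitivity and weakens the margin for this task.

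**Definition 2.3 (Surrogate).** A *$d$-dimensional surrogate* consists of a nonempty convex set $U\subseteq\mathbb R^d$, convex losses $L_y:U\to[0,\infty)$, and a measurable decoder $\psi$ from $U$ to decisions. Its risk and regret are
$$
F_x(u)=\sum_y p_x(y)L_y(u),\qquad \operatorname{reg}_x(u)=F_x(u)-\inf_U F_x .
$$
We fix the scale by requiring $\inf_U F_0\le1$.

Every family of nonnegative convex losses can be rescaled to meet this normalization.

Now let $\omega$ be a random prompt with an admissible preference vector $x(\omega)$. For a predictor $h$ from prompts to $U$, define the excess loss and the decision error by
$$
\mathcal E(h)=\mathbb E\,\operatorname{reg}_{x(\omega)}(h(\omega)),\qquad
\operatorname{err}(h)=\mathbb P\big(\psi(h(\omega))\text{ is incorrect for }x(\omega)\big).
$$

**Assumption 2.4 (Margin Condition).** For given $\alpha>0$ and $c_0\ge1$,
$$
\mathbb P\big(\mu(x(\omega))<t\big)\le c_0t^\alpha\qquad\text{for all }t\in(0,1].
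$$

The best transfer bound available with $d$ outputs is
$$
\Psi_d(\varepsilon)=\inf_{(U,L,\psi)}\ \sup\{\operatorname{err}(h):\mathcal E(h)\le\varepsilon\}.
$$
The infimum is over $d$-dimensional surrogates. The supremum is over all predictors and all prompt distributions that satisfy Assumption 2.4.

### 2.1 Optimal Transfer Bound

**Definition 2.5 (Round Complexity).** A deterministic *$r$-round, $d$-query algorithm* reads coordinates of $s\in\{\pm1\}^m$ in at most $r$ batches and then outputs a decision. Each batch may depend on the answers to earlier batches. At most $d$ coordinates are read in total. The algorithm *solves* the task if its output lies in $f(s)$ for every $s\in\Sigma$. We write $r(d)$ for the least $r$ for which such an algorithm solves the task.

**Theorem 2.6 (Optimal Transfer Bound).** *Suppose that $r=r(d)$ is finite. There are constants $c,C>0$, depending only on $m,r,\alpha,c_0$, such that*
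$$
c\,\varepsilon^{\frac{\alpha}{\alpha+r}}\ \le\ \Psi_d(\varepsilon)\ \le\ C\,\varepsilon^{\frac{\alpha}{\alpha+r}}\qquad\text{for all }\varepsilon\in(0,1].
$$
*Moreover, for every $\eta>0$ there is one $d$-dimensional surrogate, chosen without knowledge of $\alpha$, $c_0$ or $\varepsilon$, for which Assumption 2.4 implies*
$$
\operatorname{err}(h)\le C'\,\mathcal E(h)^{\frac{\alpha}{\alpha+r+\eta}}\qquad\text{for every }h .
$$
*Here $C'$ depends only on the task, $d$, $\eta$ and $c_0$.*

The data in Theorem 2.6 are collected passively, so the rounds have nothing to do with sampling. They arise inside the loss. With few outputs, the loss must use some outputs to select the comparisons that other outputs describe. Each layer of selection raises $r$ by one.

## 3 Calibration Gap of Low-Dimensional Convex Surrogates

The analysis reduces to a quantity that involves a single prompt.

**Definition 3.1 (Calibration Gap).** For $\gamma\in(0,1]$, let
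$$
\operatorname{gap}(\gamma)=\inf\{\operatorname{reg}_x(u):\ x\text{ admissible},\ \mu(x)\ge\gamma,\ \psi(u)\text{ incorrect for }x\}.
$$
Let $\Delta_d(\gamma)$ be the supremum of $\operatorname{gap}(\gamma)$ over $d$-dimensional surrogates.

**Lemma 3.2 (From the Gap to the Transfer Bound).** *Fix a surrogate.*

*(i) Under Assumption 2.4, $\operatorname{err}(h)\le c_0\gamma^\alpha+\mathcal E(h)/\operatorname{gap}(\gamma)$ whenever $\operatorname{gap}(\gamma)>0$.*

*(ii) Suppose that $\operatorname{gap}(\gamma)\le C\gamma^r$ for all $\gamma\in(0,1]$, where $C\ge1$. Then, for every $\varepsilon\in(0,1]$, some distribution satisfying Assumption 2.4 and some predictor have $\mathcal E(h)\le\varepsilon$ and $\operatorname{err}(h)\ge(\varepsilon/(3C))^{\alpha/(\alpha+r)}$.*

Part (i) is the usual splitting argument for margin conditions (Tsybakov, 2004; Bartlett et al., 2006). The main work is to determine the gap.

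### 3.1 Rounds Within a Convex Loss

**Proposition 3.3 (Upper Bound on the Gap).** *Let $r\ge1$. If no $(r-1)$-round, $d$-query algorithm solves the task, then every $d$-dimensional surrogate satisfies*
$$
\operatorname{gap}(\gamma)\le(2m)^{7r^3}\gamma^r\qquad\text{for all }\gamma\in(0,1].
$$

The proof builds an algorithm from the surrogate. The algorithm maintains a set of outputs, each optimal for some preference vector of size $O(\gamma)$. Each output remains optimal along a subspace of codimension at most $d$, and this limits the total number of queries to $d$. Each round shrinks the differences between the remaining outputs' risks by a factor $O(\gamma)$. After $r-1$ rounds these differences are $O(\gamma^r)$. A larger gap would therefore make the algorithm correct.

In the other direction, every algorithm can be encoded in a convex loss with one output per query.

**Proposition 3.4 (Construction for a Given Margin).** *If an $r$-round, $d$-query algorithm solves the task, then for every $\gamma\in(0,1]$ there is a $d$-dimensional surrogate with piecewise-linear losses and $\operatorname{gap}(\gamma)\ge(\gamma/(4m))^r$.*

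**Proposition 3.5 (One Construction for All Margins).** *Under the same hypothesis, for every $\eta>0$ there are a $d$-dimensional surrogate and a constant $c>0$ such that $\operatorname{gap}(\gamma)\ge c\,\gamma^{r+\eta}$ for all $\gamma\in(0,1]$.*

Propositions 3.3 and 3.4 together identify the exponent.

**Theorem 3.6 (Optimal Calibration Gap).** *If $r=r(d)$ is finite, then*
$$
(4m)^{-r}\,\gamma^r\ \le\ \Delta_d(\gamma)\ \le\ (2m)^{7r^3}\gamma^r\qquad\text{for all }\gamma\in(0,1].
$$

For fixed $r$, the ratio of the two constants is polynomial in $m$. The exponent is therefore visible at polynomially small margins. If $r(d)=\infty$, Proposition 3.3 applies for every $r$, and Lemma 3.2(ii) rules out every transfer bound of power type.

## 4 Applications

### 4.1 Application 1: Selecting the Best Response

In this subsection, call $x$ admissible if it has a *Condorcet winner*, that is, a response $a^*$ with $x_{a^*b}>0$ for all $b\ne a^*$. The correct decision is $a^*$, and the margin is
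$$
\mu^{\rm win}(x)=\min_{b\ne a^*}x_{a^*b}.
$$
The remaining coordinates are arbitrary. With this margin, Assumption 2.4 is the condition of Luo et al. (2025), up to constants and the parametrization of the exponent. We use it without their comparison model. Let $\Delta_d^{\rm win}$ and $\Psi_d^{\rm win}$ denote the resulting optimal gap and transfer bound.

Let $\operatorname{Tur}(K,k)$ be the number of edges in a union of $k$ disjoint cliques on $K$ vertices, with sizes as equal as possible. Set $Q_0(1)=0$, set $Q_0(K)=\infty$ for $K\ge2$, and define
$$
Q_r(K)=\min_{1\le k\le K}\{\operatorname{Tur}(K,k)+Q_{r-1}(k)\}. \tag{1}
$$
This is the least number of matches in a tournament with $r$ group stages. For fixed $r$, it is of order $K^{1+1/(2^r-1)}$, the classical cost of finding a maximum in $r$ rounds (Valiant, 1975; Häggkvist and Hell, 1980).

**Theorem 4.1 (Best Response).** *Let $K\ge2$ and $d\ge K-1$, and let $r$ be the least integer with $Q_r(K)\le d$. For all $\gamma,\varepsilon\in(0,1]$,*
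$$
K^{-O(r^2)}\gamma^r\le\Delta^{\rm win}_d(\gamma)\le K^{O(r^3)}\gamma^r,
\qquad
\Psi_d^{\rm win}(\varepsilon)\asymp\varepsilon^{\frac{\alpha}{\alpha+r}} .
$$
*The constants in the last relation depend only on $K,\alpha,c_0$.*

Since $Q_1(K)=\binom K2$, the exponent $r=1$ requires as many outputs as the full pairwise model. Order $K^{4/3}$ outputs give $r=2$, and order $K^{8/7}$ outputs give $r=3$. With the $K-1$ outputs of a centered reward model, $r=\lceil\log_2K\rceil$. For $K=16$, recursion (1) gives the whole trade-off:

| Outputs $d$ | $15$–$17$ | $18$–$27$ | $28$–$119$ | $\ge120$ |
|---|---|---|---|---|
| Order of the optimal gap | $\gamma^4$ | $\gamma^3$ | $\gamma^2$ | $\gamma$ |
| Order of the optimal error bound, $\alpha=1$ | $\varepsilon^{1/5}$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/2}$ |

### 4.2 Application 2: Ranking

In Example 2.1, $r(d)$ is the number of rounds needed to sort with $d$ comparisons. For fixed $r$, sorting $K$ items in $r$ rounds requires $\Omega(K^{1+1/r})$ comparisons (Häggkvist and Hell, 1981), and $O(K^{1+1/r}\log^2K)$ suffice (Pippenger, 1987). Theorems 2.6 and 3.6 give the following.

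**Corollary 4.2 (Ranking).** *Fix $\beta\in(0,1)$ such that $1/\beta$ is not an integer, and let $d=\lfloor K^{1+\beta}\rfloor$. For every sufficiently large $K$,*
$$
\Delta_d(\gamma)\asymp\gamma^{\lceil1/\beta\rceil},\qquad
\Psi_d(\varepsilon)\asymp\varepsilon^{\alpha/(\alpha+\lceil1/\beta\rceil)},
$$
*with constants independent of $\gamma$ and $\varepsilon$.*

There is also a consequence for the pairwise disagreement loss. The excess disagreement of a ranking is $m^{-1}\sum|x_j|$, summed over the pairs it misorders. In the instance constructed for Lemma 3.2(ii), its expectation is at least a constant times $\varepsilon^{(\alpha+1)/(\alpha+r)}$. Sorting in one round requires all pairs. Hence a linear transfer bound for this loss needs $\binom K2$ outputs, even under transitivity and Assumption 2.4. A square-root bound is impossible whenever $r(d)>\alpha+2$.

## 5 Related Works

**Dimension of Convex Surrogates.** Ramaswamy and Agarwal (2016) develop the convex calibration dimension and strengthen the ranking impossibility results of Duchi et al. (2010) and Calauzènes et al. (2012). Ramaswamy et al. (2013) give least-squares constructions for low-rank losses. General lower bounds use the fact that an optimal output stays optimal on an affine set of codimension at most $d$ (Agarwal and Agarwal, 2015; Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021); see Zhang (2026) for a recent application. Our Lemma C.1 starts from this fact and relates the affine sets of different outputs quantitatively.

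**Surrogate Regret Bounds.** Square-root barriers are known for smooth, strongly convex losses (Frongillo and Waggoner, 2021), for broad families of smooth classification losses (Mao et al., 2024), and for probability estimation with proper losses (Bao and Takatsu, 2024). Cao et al. (2025) construct smooth losses with linear bounds. Osokin et al. (2017) and Struminsky et al. (2018) study how restricting the quadratic surrogate to a subspace changes its calibration function. Our bounds optimize over all convex losses of a given dimension.

**Margin Conditions and Parallel Comparisons.** Nowak-Vila et al. (2019) analyze margin conditions for general discrete losses. Luo et al. (2025) use a margin on winning probabilities to convert reward estimation error into regret and selection error under a specified comparison model. The combinatorial bounds in Section 4 are classical. Our contribution is to show that these round complexities are the optimal exponents of convex surrogates.

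## 6 Conclusion

For tasks determined by the directions of pairwise preferences, the trade-off between outputs and rate is the trade-off between comparisons and rounds. Each additional round costs one power of the margin, and no convex loss avoids this cost.

The results concern bounds that hold for every predictor with a given excess loss. They do not exclude a better analysis of a particular estimator. The lower bounds also let the magnitudes $|x_j|$ vary freely, so they do not apply under a model such as Bradley–Terry. The general constructions can be as large as the decision tree they encode, although the best-response loss has size $K^{O(r)}$. It remains open whether $\eta$ can be removed from Proposition 3.5. For pairwise disagreement, we locate the optimal exponent only between $\alpha/(\alpha+r)$ and $(\alpha+1)/(\alpha+r)$.

# Appendix

## A Technical Notations

We write $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$, and we set $\operatorname{sign}0=1$. For $J\subseteq[m]$, the vector $z_J$ is the restriction of $z$ to $J$, and the matrix $M_J$ consists of the columns of $M$ in $J$. The norm of an empty vector is $0$, as is an empty maximum of nonnegative numbers. An empty determinant is $1$. Lipschitz constants refer to the $\ell_1$ norm. The map $\operatorname{clip}$ truncates each coordinate to $[-1,1]$.

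## B Proofs of Lemma 3.2 and Theorem 2.6

**Proof of Lemma 3.2.** For (i), prompts with margin below $\gamma$ have probability at most $c_0\gamma^\alpha$. On any other prompt, an incorrect decision has regret at least $\operatorname{gap}(\gamma)$. Markov's inequality gives the claim.

For (ii), put $\gamma=(\varepsilon/(3C))^{1/(\alpha+r)}$. Choose an admissible $x$ with margin at least $\gamma$ and an incorrectly decoded $u$ with $\operatorname{reg}_x(u)\le2C\gamma^r$. Use two prompts. The first has probability $\gamma^\alpha$, preference vector $x$ and prediction $u$. The second has an admissible vector of margin $1$ and a prediction with regret at most $\varepsilon/3$. For $t\le1$,
$$
\mathbb P(\mu<t)\le\gamma^\alpha\mathbf 1\{t>\gamma\}\le t^\alpha,
$$
so Assumption 2.4 holds. The excess loss is at most $2C\gamma^{\alpha+r}+\varepsilon/3=\varepsilon$, and the error is at least $\gamma^\alpha$. $\square$

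**Proof of Theorem 2.6.** The lower bound follows from Proposition 3.3 and Lemma 3.2(ii). The upper bound follows from Proposition 3.4 and Lemma 3.2(i) with $\gamma=\varepsilon^{1/(\alpha+r)}$. For the last assertion, use Proposition 3.5 and $\gamma=\mathcal E(h)^{1/(\alpha+r+\eta)}$ when $0<\mathcal E(h)\le1$. The case $\mathcal E(h)=0$ follows by letting $\gamma\to0$, and the case $\mathcal E(h)>1$ is trivial. $\square$

## C Proof of Proposition 3.3

Put $k=r-1$ and
$$
\kappa=\frac1{4(2m)^r},\qquad \rho=\frac{\kappa}{8m},\qquad \delta=\gamma\rho^{-k},\qquad\theta=\frac\delta\rho .
$$
We will prove that
$$
\operatorname{gap}(\gamma)\le(2\theta)^r. \tag{2}
$$
This suffices: $1/\rho=16(2m)^{r+1}\le(2m)^{r+5}$, so $2\theta=2\gamma\rho^{-r}\le(2m)^{7r^2}\gamma$.

Define $A:U\to\mathbb R^m$ by $A_j=(L_{j,+}-L_{j,-})/(2m)$. Then
$$
F_x=F_0+\langle x,A\rangle,\qquad \|A\|_1\le F_0 . \tag{3}
$$
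Every $u$ is decoded incorrectly for some $x\in\Sigma$, and $\operatorname{reg}_x(u)\le2F_0(u)$. Hence $\operatorname{gap}(\gamma)\le2$. This proves (2) when $\delta>1/2$, so we assume $\delta\le1/2$.

### C.1 Reduction to a Polytope

Fix $\xi\in(0,1]$. There is a polytope $V$ in the relative interior of $U$ such that
$$
\min_VF_x\le\inf_UF_x+\xi\qquad\text{whenever }\|x\|_\infty\le1/2. \tag{4}
$$
To see this, note that a convex function has the same infimum on $U$ as on its relative interior. The function $x\mapsto\inf_UF_x$ is finite and concave on $[-1,1]^m$, so it is continuous in the interior. A point with regret below $\xi$ at $x$ therefore has regret below $\xi$ near $x$. By compactness, finitely many points of the relative interior serve all $x\in[-1/2,1/2]^m$. Let $V$ be their convex hull.

We work in the affine hull of $U$, where the losses are continuous and subdifferentiable near $V$. Let $\mathcal M$ be the set of $u\in V$ that minimize $F_x$ over $V$ for some $x$ with $\|x\|_\infty\le\delta$. For such $u$ and $x$, (3) and (4) give
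$$
\|A(u)\|_1\le F_0(u)\le2F_x(u)\le3\min_VF_0\le6. \tag{5}
$$

### C.2 Three Lemmas

**Lemma C.1.** *For every $u\in\mathcal M$ there is a subspace $T_u\subseteq\mathbb R^m$ of codimension at most $d$ such that, for all $z\in T_u$ and $u'\in\mathcal M$,*
$$
|\langle z,A(u')-A(u)\rangle|\le4\delta\,\|z\|_\infty\|A(u')-A(u)\|_1 .
$$

*Proof.* Let $u$ minimize $F_x$ over $V$, with $\|x\|_\infty\le\delta$. By the optimality condition and the subdifferential sum rule, there are $g_y\in\partial L_y(u)$ such that $g=\sum_yp_x(y)g_y$ satisfies $\langle g,v-u\rangle\ge0$ for all $v\in V$. Define
$$
T_u=\Big\{z:\sum_jz_j(g_{j,+}-g_{j,-})=0\Big\}.
$$
Take $z\in T_u$ with $\|z\|_\infty=1/2$. Then $x+z\in[-1,1]^m$ and $g\in\partial F_{x+z}(u)$, so $u$ also minimizes $F_{x+z}$ over $V$.

Let $u'$ minimize $F_{x'}$ over $V$, with $\|x'\|_\infty\le\delta$. Adding the inequalities $F_{x+z}(u)\le F_{x+z}(u')$ and $F_{x'}(u')\le F_{x'}(u)$ gives
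$$
\langle x+z-x',\,A(u')-A(u)\rangle\ge0.
$$
The same holds for $-z$. Hence $|\langle z,A(u')-A(u)\rangle|\le2\delta\|A(u')-A(u)\|_1$, and the claim follows by homogeneity. $\square$

A *penalty* is a function $P(w)=\max_i\{\langle x^i,w\rangle+c_i\}$ with finitely many pieces. We call the vectors $x^i$ its slopes. It is a *$\lambda$-penalty* if all its slopes lie in $[-\lambda,\lambda]^m$. A sum of two penalties is a penalty whose slopes are the pairwise sums of their slopes.

**Lemma C.2.** *If $u$ minimizes $F_0+P\circ A$ over $V$, then $u$ minimizes $F_x$ over $V$ for some $x$ in the convex hull of the slopes of $P$, provided that $P$ is a $\delta$-penalty.*

*Proof.* The objective equals $\max_i\{F_{x^i}+c_i\}$, a maximum of continuous convex functions. By the minimax theorem, some convex combination $F_x+c$ of these functions has the same minimum over $V$. This combination is at most the objective everywhere, so it attains its minimum at $u$. $\square$

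Call a set $J\subseteq[m]$ *$D$-determined* on a subspace $T$ if $\|z\|_\infty\le D\|z_{J^c}\|_\infty$ for all $z\in T$. In that case no nonzero vector of $T$ is supported on $J$, so $|J|\le\operatorname{codim}T$. The next lemma selects one batch of queries. Its proof uses maximal-volume pivoting (Goreinov and Tyrtyshnikov, 2001).

**Lemma C.3.** *Let $J$ be $D$-determined on every member of a family $\mathcal T$ of subspaces, where $1\le D\le1/(8m\kappa)$. Let $W$ be a set of vectors such that $\|w\|_\infty=1$ and $|\langle w,z\rangle|\le\kappa\|z\|_\infty$ for all $w\in W$ and $z\in T\in\mathcal T$. Then some $J'\supseteq J$ is $2mD$-determined on every $T\in\mathcal T$ and satisfies $\|w_{J'}\|_1\ge\kappa$ for all $w\in W$.*

*Proof.* We may assume that $W$ is closed. Let $W_0=\{w\in W:\|w_J\|_1\le\kappa\}$. Choose $n\ge0$, an $n\times m$ matrix $M$ with rows in $W_0$, and a set $I\subseteq J^c$ of size $n$, so as to maximize $2^n|\det M_I|$. The maximum exists by compactness. It is at least $1$, so $M_I$ is invertible.

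Put $J'=J\cup I$, $R=[m]\setminus J'$ and $N=M_I^{-1}M_R$. Maximality has three consequences.

1. Deleting one row and one column cannot increase the objective. By the cofactor formula, the entries of $M_I^{-1}$ have absolute value at most $2$.
2. Exchanging a column in $I$ for one in $R$ cannot increase it. By Cramer's rule, the entries of $N$ have absolute value at most $1$.
3. Adding a row $w\in W_0$ and a column $j\in R$ cannot increase it. By the Schur complement formula, $|w_j-w_I^\top N_{\cdot j}|\le1/2$.

Each $w\in W_0$ has a coordinate of absolute value $1$ outside $J$. If this coordinate is in $I$, then $\|w_I\|_1\ge1$. If it is in $R$, then items 2 and 3 give $\|w_I\|_1\ge1/2$. Vectors in $W\setminus W_0$ have $\|w_J\|_1>\kappa$. Thus $\|w_{J'}\|_1\ge\kappa$ on all of $W$.

For $z\in T\in\mathcal T$, write $z_I=M_I^{-1}(Mz-M_Jz_J)-Nz_R$. Since $\|Mz-M_Jz_J\|_\infty\le2\kappa\|z\|_\infty$, items 1 and 2 give
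$$
\|z\|_\infty\le D\max(\|z_I\|_\infty,\|z_R\|_\infty)\le4mD\kappa\|z\|_\infty+mD\|z_R\|_\infty .
$$
As $4mD\kappa\le1/2$, we obtain $\|z\|_\infty\le2mD\|z_R\|_\infty$. $\square$

### C.3 Extracting the Algorithm

Let $\lambda_t=\delta\rho^t$ and $e_t=12(2\theta)^t$. We describe a $k$-round algorithm with input $s\in\{\pm1\}^m$. After $t$ rounds, it has read the coordinates in a set $J_t$ and holds a penalty $P_t$. Define the nonempty set
$$
U_t=\{u\in V:\ u\text{ minimizes }F_0+(P_t+P)\circ A\text{ over }V\text{ for some }\lambda_t\text{-penalty }P\}.
$$
Every choice below is fixed as a function of the answers already received. The algorithm maintains three invariants.

- **(a)** Every slope $x$ of $P_t$ satisfies $\|x\|_\infty\le\delta-\lambda_t$ and $s_jx_j\ge0$ for all $j$. By Lemma C.2, this implies $U_t\subseteq\mathcal M$.
- **(b)** The set $J_t$ is $(2m)^t$-determined on $T_u$ for every $u\in U_t$. This implies $|J_t|\le d$.
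- **(c)** The set $A(U_t)$ has $\ell_\infty$ diameter at most $e_t$.

Start with $J_0=\emptyset$ and $P_0=0$. Invariants (a) and (b) are immediate, and (c) follows from (5). Now let $t<k$.

**Choosing the batch.** Let $W$ consist of the vectors $w/\|w\|_\infty$, where $w=A(u)-A(u')$ with $u,u'\in U_t$ and $\|w\|_\infty>\theta e_t$. For $u''\in U_t$ and $z\in T_{u''}$, two applications of Lemma C.1 and invariant (c) give
$$
|\langle z,A(u)-A(u')\rangle|\le8m\delta e_t\|z\|_\infty=\kappa\theta e_t\|z\|_\infty .
$$
Lemma C.3 therefore applies with $J=J_t$, $D=(2m)^t$ and $\mathcal T=\{T_{u''}:u''\in U_t\}$. Call the resulting set $J_{t+1}$, and read the coordinates in $J_{t+1}\setminus J_t$.

**Updating the penalty.** Abbreviate $J=J_{t+1}$. Let $u^*$ minimize
$$
\Phi(u)=F_0(u)+P_t(A(u))+\tfrac{\lambda_t}2\langle s_J,A_J(u)\rangle
$$
over $V$. Then $u^*\in U_t$. As in the variational principle of Ekeland (1974), we add a norm centered at this minimizer:
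$$
P_{t+1}(w)=P_t(w)+\tfrac{\lambda_t}2\langle s_J,w_J\rangle+\tfrac{\lambda_t}4\|w_J-A_J(u^*)\|_1 .
$$

**Checking the invariants.** Each slope $x$ of the added penalty vanishes outside $J$ and satisfies $s_jx_j\in[\lambda_t/4,3\lambda_t/4]$ on $J$. Since $\lambda_{t+1}\le\lambda_t/4$, invariant (a) is preserved and $U_{t+1}\subseteq U_t$. This inclusion and Lemma C.3 give (b).

For (c), take $u\in U_{t+1}$ with its $\lambda_{t+1}$-penalty $P$, and put $w=A(u)-A(u^*)$. Compare the penalized objective at $u$ and at $u^*$, and use $\Phi(u^*)\le\Phi(u)$. This gives
$$
\tfrac{\lambda_t}4\|w_J\|_1\le P(A(u^*))-P(A(u))\le m\lambda_{t+1}\|w\|_\infty .
$$
Thus $\|w_J\|_1\le4m\rho\|w\|_\infty=(\kappa/2)\|w\|_\infty$. If $\|w\|_\infty>\theta e_t$, then $w/\|w\|_\infty\in W$, which contradicts Lemma C.3. Hence $A(U_{t+1})$ lies within distance $\theta e_t$ of $A(u^*)$, and (c) follows.

**The output.** After round $k$, the algorithm picks some $\hat u\in U_k$ and outputs $\psi(\hat u)$. By (b), it has read at most $d$ coordinates. By hypothesis, it is incorrect on some $s\in\Sigma$. Fix this input.

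Since $\lambda_k=\gamma$, the function $P(w)=\gamma\langle s,w\rangle$ is a $\lambda_k$-penalty. Let $u\in U_k$ be a corresponding minimizer. By Lemma C.2 and (a), $u$ minimizes $F_x$ over $V$ for some $x$ with $\|x\|_\infty\le\delta$ and $s_jx_j\ge\gamma$ for all $j$. This $x$ is admissible and has margin at least $\gamma$, and $\psi(\hat u)$ is incorrect for it.

The point $\hat u$ minimizes $F_{\hat x}$ over $V$ for some $\hat x$ with $\|\hat x\|_\infty\le\delta$. Therefore
$$
F_x(\hat u)-F_x(u)\le\langle x-\hat x,\,A(\hat u)-A(u)\rangle\le2m\delta e_k=24m\delta(2\theta)^k\le(2\theta)^r .
$$
By (4), $\operatorname{gap}(\gamma)\le(2\theta)^r+\xi$. Letting $\xi\to0$ proves (2). $\square$

## D Proofs of the Constructions

Both proofs use induction on the number of rounds. They produce Lipschitz convex losses from $[-1,1]^d$ to $[0,1]$. We bound the regret whenever $\min_j|x_j|\ge\gamma$ and $\psi(u)$ differs from the algorithm's output on $\operatorname{sign}x$. For an algorithm that makes no query, use zero losses and a constant decoder.

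Otherwise, let the first nonempty batch be $j_1,\dots,j_n$. Each answer $a\in\{\pm1\}^n$ leaves an algorithm with at most $r-1$ rounds and $d'=d-n$ queries. Let $(L^a,\psi^a)$ be its surrogate, with risk $F^a_x$ and regret $\operatorname{reg}^a_x$. Write $u=(v,z)\in[-1,1]^n\times[-1,1]^{d'}$. Put $B_{j,\sigma}(v)=(1-\sigma v_i)/2$ if $j=j_i$, and $B_{j,\sigma}=0$ if $j$ is not in the batch. The expectation of $B_y$ is
$$
\bar B_x(v)=\frac1{2m}\sum_{i=1}^n(1-x_{j_i}v_i). \tag{6}
$$

### D.1 Proof of Proposition 3.4

Let $\lambda=\gamma/(4m)$ and $\tau_a(v)=\sum_i(1-a_iv_i)/2$. Define
$$
L_y(v,z)=(1-\lambda)B_y(v)+\lambda\max_a\big(L_y^a(z)-\tau_a(v)\big)_+,\qquad
\psi(v,z)=\psi^{\operatorname{sign}v}(z).
$$
Each $\tau_a$ is affine and nonnegative on the cube. Hence the losses are convex and piecewise linear, with values in $[0,1]$. At $v=a$ the maximum equals $L_y^a(z)$, because $\tau_{a'}(a)\ge1$ for $a'\neq a$.

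Let $a_i=\operatorname{sign}x_{j_i}$. By (6), $\bar B_x(v)-\bar B_x(a)\ge4\lambda\tau_a(v)$. Comparing $(v,z)$ with the best point of the form $(a,z')$ gives
$$
\operatorname{reg}_x(v,z)\ge\big(4\lambda(1-\lambda)-\lambda\big)\tau_a(v)+\lambda\operatorname{reg}_x^a(z)\ge2\lambda\tau_a(v)+\lambda\operatorname{reg}^a_x(z).
$$
If $\operatorname{sign}v\ne a$, then $\tau_a(v)\ge1/2$, so the regret is at least $\lambda\ge\lambda^r$. If $\operatorname{sign}v=a$ and the decoder differs from the algorithm, then $\operatorname{reg}^a_x(z)\ge\lambda^{r-1}$ by induction. The regret is again at least $\lambda^r$. $\square$

### D.2 Proof of Proposition 3.5

Fix $p\ge2$ and put $q=p/(p-1)$. We prove the regret bound $c\gamma^{rq}$ for all $\gamma\in(0,1]$. The proposition follows by taking $p$ large.

**Scaling the later rounds.** Let $\Lambda$ be a common Lipschitz constant of the losses $L^a_y$, and let $C=1+2\Lambda d'$. For $z\in\mathbb R^{d'}$ and $g\ge0$, define
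$$
\Phi_y^a(z,g)=\Lambda d'g+\min_{z'\in[-1,1]^{d'}}\big\{gL^a_y(z')+\Lambda\|z-gz'\|_1\big\}.
$$
This function has four properties.

1. It is jointly convex. After the substitution $w=gz'$, the term $gL_y^a(w/g)$ is the perspective of a convex function, and partial minimization preserves convexity.
2. It is nondecreasing and $C$-Lipschitz in $g$, because this holds for each fixed $z'$.
3. It equals $\Lambda\|z\|_1$ at $g=0$, for all $a$ and $y$.
4. For $g>0$, the minimum is attained at $\bar z=\operatorname{clip}(z/g)$. Indeed, $\|z/g-z'\|_1=\|z/g-\bar z\|_1+\|\bar z-z'\|_1$ for $z'$ in the cube, and $L_y^a$ is $\Lambda$-Lipschitz.

**The loss.** Define
$$
G_a(v)=\min_i\,(a_iv_i)_+^p,\qquad H(v)=\sum_a\max_i\sum_{l\ne i}(a_lv_l)_+^p .
$$
The function $H$ is convex. So is each $G_a+H$, since $G_a$ plus the $a$th term of $H$ equals $\sum_l(a_lv_l)_+^p$. Set
$$
L_y(v,z)=B_y(v)+\max_a\big\{\Phi_y^a(z,G_a(v))+CH(v)\big\}.
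$$
By properties 1 and 2, $\Phi_y^a$ is a supremum of affine functions whose coefficient $b$ on $g$ lies in $[0,C]$. For such $b$, the function $bG_a+CH=b(G_a+H)+(C-b)H$ is convex. Hence $L_y$ is convex. It is also nonnegative and Lipschitz on the cube. Dividing all losses by a constant puts them in $[0,1]$ and changes only $c$, so we omit this factor.

Write $G(v)=\min_i|v_i|^p$. When $G(v)>0$, decode by $\psi^{\operatorname{sign}v}(\bar z)$, where $\bar z=\operatorname{clip}(z/G(v))$. Otherwise output a fixed decision.

**The regret.** By properties 2 and 3, the maximum defining $L_y$ is attained at $a=\operatorname{sign}v$. Since $G(v)\le1$, property 4 gives
$$
\varphi(v):=\min_zF_x(v,z)=\bar B_x(v)+G(v)\big(\Lambda d'+\min F_x^{\operatorname{sign}v}\big)+CH(v).
$$
For $G(v)>0$, it also gives
$$
F_x(v,z)\ge\varphi(v)+G(v)\operatorname{reg}_x^{\operatorname{sign}v}(\bar z). \tag{7}
$$
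The function $\varphi$ is convex. Put $C_1=1+\Lambda d'+2^nC$ and $t_0=(\gamma/(8mC_1))^{1/(p-1)}$, and let $a_i=\operatorname{sign}x_{j_i}$.

Fix $i$ and all coordinates of $v$ other than $v_i$. As $a_iv_i$ moves from $t_0/2$ to $t_0$, the term $\bar B_x$ decreases by at least $\gamma t_0/(4m)$. The other terms of $\varphi$ change by at most $C_1t_0^p=\gamma t_0/(8m)$. So $\varphi$ decreases by at least $\gamma t_0/(8m)$. By convexity, every point with $a_iv_i\le t_0/2$ has regret at least $\gamma t_0/(8m)$, which is a constant times $\gamma^q\ge\gamma^{rq}$.

At every remaining point, $\operatorname{sign}v=a$ and $G(v)\ge(t_0/2)^p$, which is again a constant times $\gamma^q$. If the decoder differs from the algorithm there, then (7) and the induction hypothesis give regret at least $c\gamma^q\gamma^{(r-1)q}$. $\square$

## E Proof of Theorem 4.1

We have $\operatorname{Tur}(K,k)\ge K-k$, with equality exactly when $k\ge K/2$. Hence $Q_t(K)\ge K-1$, with equality exactly when $t\ge\lceil\log_2K\rceil$. In particular, $r$ is well defined.

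The proof of Lemma 3.2 applies unchanged to $\mu^{\rm win}$. It therefore suffices to prove the two bounds on $\Delta_d^{\rm win}$.

### E.1 Upper Bound on the Gap

We recall the adversary argument of Valiant (1975), which shows that the task of Example 2.2 needs at least $Q_t(K)$ queries in $t$ rounds.

The adversary keeps a set $S$ of candidates, no two of which have been compared. Initially $S$ contains all responses. The queries of a round induce a graph on $S$. Let $S'$ be a maximum independent set of this graph. By Turán's theorem, the round contains at least $\operatorname{Tur}(|S|,|S'|)$ queries. The adversary places $S\setminus S'$, in a fixed order, below $S'$ and above all responses removed earlier. It answers accordingly and continues with $S'$.

Any remaining candidate can be the top of a consistent order, so a correct algorithm must end with one candidate. Recursion (1) then gives the claim.

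Since $Q_{r-1}(K)>d$, Proposition 3.3 applies to Example 2.2. Every vector admissible there has a Condorcet winner, and $\mu^{\rm win}\ge\mu$. Hence $\Delta_d^{\rm win}(\gamma)\le(2m)^{7r^3}\gamma^r$.

### E.2 A Loss That Allows Ties and Cycles

**The outputs.** An optimal sequence of choices in (1) defines nested partitions of the responses. The blocks at level $0$ are singletons, and there is one block at level $r$. A *match of level $t$* is a pair $\{g,h\}$ of distinct level-$(t-1)$ blocks inside the same level-$t$ block. There are $Q_r(K)\le d$ matches. Give each match one output $v_{gh}=-v_{hg}\in[-1,1]$, and ignore any remaining outputs.

**The decoder.** Let $w_a^0=1$ for every response $a$. If $a$ lies in the level-$(t-1)$ block $g$, define
$$
\tilde w_a^t=\Big(w_a^{t-1}-\sum_h(v_{hg})_+\Big)_+,\qquad
w_a^t=\Big(\tilde w_a^t-\max_b\tilde w_b^t\Big)_+ .
$$
The sum is over the level-$t$ matches of $g$. The maximum is over the other responses in the level-$t$ block of $a$. The weights $w^t$ lie in $[0,1]$ and depend only on outputs of levels at most $t$. At most one of them is positive in each level-$t$ block. The decoder returns the response with $w_a^r>0$, or a fixed response if there is none.

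**The loss of a match.** For a level-$t$ match and responses $a\in g$, $b\in h$, let $G_{ab}=\min(w_a^{t-1},w_b^{t-1})$. At most one of these numbers is positive. Write $G_{gh}$ for their maximum.

Let $y_{ab}$ equal $1$ if the observation says that $a$ beats $b$, $-1$ if it says that $b$ beats $a$, and $0$ otherwise. Define
$$
\ell_y^{gh}=\max\Big\{|v_{gh}|,\ \max_{a\in g,\,b\in h}\big(2G_{ab}-y_{ab}v_{gh}\big)\Big\}.
$$
Suppose that $\mu^{\rm win}(x)\ge\gamma$, that $g$ contains the winner $a^*$, and that $w_{a^*}^{t-1}=1$. Let $\bar\ell(v)$ be the expectation of $\ell_y^{gh}$ as a function of $v=v_{gh}$, and put $G=G_{gh}$. We claim that
$$
\bar\ell(v)-\bar\ell(G)\ge\frac\gamma m\,|v-G|. \tag{8}
$$
If $G=0$, then $\bar\ell(v)=|v|$ and (8) holds. Otherwise $\ell_y^{gh}=\max(|v|,\,2G-y_{a^*b}v)$ for a single $b\in h$. On $[-G,G]$, the function $\bar\ell$ has slope $-x_{a^*b}/m\le-\gamma/m$. By convexity, the same upper bound on the slope holds to the left of $-G$. To the right of $G$, both observations of the pair $\{a^*,b\}$ contribute slope $1$, and all others contribute nonnegative slope. The expected slope there is at least $1/m$. This proves (8).

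**Making the loss convex.** Each $G_{ab}$ and each $w_a^t$ is given by a formula with $K^{O(r)}$ leaves. The formula is built from outputs and the constants $0,1$ by sums, differences and maxima. The identity
$$
\max(f_1-g_1,\,f_2-g_2)=\max(f_1+g_2,\,f_2+g_1)-(g_1+g_2)
$$
shows inductively that such a formula is a difference of two convex functions. Their absolute values and Lipschitz constants on the cube are at most the number of leaves.

Sum the subtracted parts of all $G_{ab}$ at level $t$ and add a constant. This gives a convex function $H_t\ge0$ of the outputs below level $t$ such that every $G_{ab}+H_t$ at level $t$ is convex. Each $\ell_y^{gh}+2H_t$ is then a maximum of convex functions. Hence
$$
L_y^t=\sum_{\{g,h\}\text{ of level }t}\big(\ell_y^{gh}+2H_t\big)
$$
is convex and nonnegative.

Choose $\Lambda\ge1$ of size $K^{O(r)}$ that bounds the values and Lipschitz constants of all $L_y^t$ and $w_a^r$. With $\lambda=\gamma/(4m\Lambda)$, set
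$$
L_y=\frac1{2\Lambda}\sum_{t=1}^r\lambda^{t-1}L_y^t .
$$
These losses take values in $[0,1]$.

**The gap.** Let $\mu^{\rm win}(x)\ge\gamma$, and let $u^0$ be decoded incorrectly. Then $w^r_{a^*}(u^0)=0$. For $t=1,\dots,r$, obtain $u^t$ from $u^{t-1}$ by setting $v_{gh}=G_{gh}$ in every level-$t$ match with $a^*\in g$.

We show by induction that $w_{a^*}^t(u^t)=1$. If $w_{a^*}^{t-1}=1$, then $G_{gh}=\max_{b\in h}w_b^{t-1}$, and all other responses in $g$ have weight zero. After the update, $\tilde w^t_{a^*}=1$, and $\tilde w_b^t=0$ for every other $b$ in the same level-$t$ block. Thus $w_{a^*}^t(u^t)=1$.

Put $D_t=\|u^t-u^{t-1}\|_1$. Update $t$ leaves the losses below level $t$ unchanged. By (8), it lowers the expectation of $L^t_y$ by at least $\gamma D_t/m$. It raises each later loss by at most $\Lambda D_t$. Hence
$$
F_x(u^{t-1})-F_x(u^t)\ge\frac{\lambda^{t-1}}{2\Lambda}\Big(\frac\gamma m-2\lambda\Lambda\Big)D_t=\lambda^tD_t .
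$$
Since $w^r_{a^*}$ changes from $0$ to $1$, we have $\sum_tD_t\ge1/\Lambda$. Summing over $t$ gives
$$
\operatorname{reg}_x(u^0)\ge\frac{\lambda^r}{\Lambda}=K^{-O(r^2)}\gamma^r .\qquad\square
$$
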